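# Removing Hallucinations from Diffusion Models with Epistemic Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Epistemic uncertainty scores are used to decide which samples of a diffusion model to discard, but existing theory does not describe the samples that remain. We determine what such filtering can achieve. For any prior over data distributions, rejecting trajectories at a rate equal to the variance of a posterior ensemble balances hallucination against fidelity within a factor 24 of the best possible generator. For a linearized network, we give a Fisher–Laplace filter that needs no prior and turns estimation error into rejections. If the model is well specified, with $p$ parameters and $n$ training samples, the filter rejects a fraction $\tilde O(p/n)$ of its samples and, in expectation, produces no event more often than the data distribution does. For arbitrary data, its hallucination rate is controlled by the approximation error alone. We also prove that unfiltered samplers can be forced to hallucinate at rate $p/n$, and that with a single trainable neuron every filter can be reduced to chance.

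## 1 Introduction

Diffusion models sometimes generate points that the data distribution would almost never produce, such as interpolations between modes (Aithal et al., 2024). Standard convergence theory bounds the probability of these hallucinations through the score error (Chen et al., 2023). For a model with $p$ parameters trained on $n$ samples, that error includes an estimation term of order $p/n$.

A growing literature tries to catch such samples with epistemic uncertainty (Kou et al., 2024; Jazbec et al., 2025). Gupta et al. (2026) introduced FLARE, which accumulates the Fisher–Laplace variance of the denoiser along a reverse trajectory and keeps the samples with the lowest total. Their experiments show that the retained samples are harder to distinguish from data. Their theory concerns the approximation of a covariance matrix, so it leaves open whether filtering removes hallucinations, how much must be discarded, and whether a different score could do better.

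These questions need a different kind of guarantee. Score matching controls the divergence from the data to the model, and it charges little for putting a small mass in the wrong place. To exclude hallucinations, one must bound the model density from above by the data density, including in regions that contain no training point.

In this work, we track how parameter uncertainty affects the *likelihood* of a trajectory. The resulting score is the epistemic variance of each reverse step divided by its aleatoric variance, summed over the steps. We prove finite-sample guarantees for filters built on this score. To our knowledge, they are the first for uncertainty-based filtering of diffusion models.

**Contributions.**

- **Variance filtering is optimal.** For any architecture and any price on hallucinations, an ensemble variance filter is within a universal constant of the Bayes-optimal generator. A suitable choice of prior makes it minimax optimal up to a constant (Theorem 1).
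- **Estimation error need not cause hallucinations.** For linearized networks, a Fisher–Laplace filter learns in reverse $\chi^2$ divergence at the rate $p/n$, which is optimal up to logarithms. It requires no conditioning assumption on the Jacobians, and it degrades gracefully under misspecification (Theorem 2).
- **Lower bounds.** Without a filter, no estimator of the parameters achieves this (Proposition 1). When the features must be learned, filtering can be useless (Theorem 3).

### 1.1 Preliminaries on Diffusion Models

Let $\gamma=\mathcal N(0,I_d)$, and let the data distribution $\mu$ satisfy $\mathrm{KL}(\mu\|\gamma)<\infty$. We identify distributions with their densities. For $X\sim\mu$ and an independent Brownian bridge $\zeta$ on $[0,1]$, put $Y_t=tX+\zeta_t$. Then $Y_t/\sqrt t$ is the DDPM forward variable at $\bar\alpha=t$, so each training point yields one *training trajectory*.

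The law $P$ of $Y$ has density $(\mu/\gamma)(y_1)$ with respect to Wiener measure $W$. It solves the reverse diffusion

$$dY_t=m^\star_t\,dt+dB_t,\qquad Y_0=0,\qquad m_t^\star=\frac{\mathbb E[X\mid Y_t]-Y_t}{1-t},\tag{1}$$

and $\mathbb E\int_0^1|m^\star_t|^2dt=2\,\mathrm{KL}(\mu\|\gamma)$ (Föllmer, 1985; Lehec, 2013).

A *model* is a progressively measurable drift with $|m_t(y)|\le c(1+\sup_{s\le t}|y_s|)$. The constant $c$ never enters our bounds. By Girsanov's theorem (Karatzas and Shreve, 1991, Corollary 3.5.16), the path law of a model has density $e^{\ell_1}$ with respect to $W$, where

$$\ell_t=\int_0^t m_s\cdot dy_s-\frac12\int_0^t|m_s|^2ds.\tag{2}$$

A DDPM with finitely many steps is a model whose drift is constant on each step. A model is *exact* if it is the drift (1) of its own endpoint law. Every compactly supported distribution, smoothed by any amount of Gaussian noise, has an exact model.

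### 1.2 Formalizing the Filtering Problem

A *generator* uses $n$ independent draws from $\mu$, and possibly further randomness, to produce a density $q$ with $\int q\le1$. Here $q(A)$ is the probability that one run of the sampler ends in $A$ and is kept. The rejection rate is $\mathrm{rej}(q)=1-\int q$.

For a price $M\in[2,\infty]$, we measure error by the skewed triangular divergence

$$D_M(q\|\mu)=\int\frac{(q-\mu)^2}{\mu+q/M}.\tag{3}$$

Omitting a region costs its mass, while placing mass where $\mu$ vanishes costs $M$ times that mass. The loss $D_2$ is comparable to the squared Hellinger distance $\mathrm{Hel}^2(q,\mu)=\int(\sqrt q-\sqrt\mu)^2$, and $D_\infty$ is the reverse $\chi^2$ divergence.

Cauchy–Schwarz gives $(q(A)-\mu(A))^2\le D_M\,(\mu(A)+q(A)/M)$, and hence

$$q(A)\le 2\mu(A)+2\sqrt{\mu(A)D_M}+D_M/M\tag{4}$$

for every event $A$. One bound on $D_M$ therefore covers every definition of "implausible" under which real data are rarely implausible.

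We write $|x|_A^2=x^\top Ax$, and $C$ denotes a universal constant.

## 2 Related Work

Lower bounds on hallucination are known for calibrated language models (Kalai and Vempala, 2024) and for general distribution learners (Wu et al., 2024). Hanneke et al. (2018) avoid invalid outputs with a validity oracle. Yang and Wibisono (2022) obtain reverse-divergence bounds for score-based samplers by assuming exponential moments of the score error. We use neither an oracle nor such an assumption.

Consensus methods sample from the overlap of several models (Vyas et al., 2023; Kalai et al., 2025), and their guarantees assume that some of those models are safe. In our setting every member of the ensemble may hallucinate. Power means are the Bayes rules for $\alpha$-divergences (Corcuera and Giummolè, 1999), and they have been used to combine language models (Chan et al., 2026). Garipov et al. (2023) compose diffusion models by harmonic means, and Skreta et al. (2025) derive Feynman–Kac weights for products of models. Lemma 1 is a calculation of the same type. The new content of Theorem 1 is the comparison of a finite ensemble with every other generator.

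Abstaining at high-leverage inputs is classical in selective regression (Strehl and Littman, 2007), and El-Yaniv and Wiener (2010) study the limits of error-free selective classification. A confidence ellipsoid has squared radius of order $p$, so a filter built on one would lose a factor $p$ in our rejection bound.

Our proofs borrow several tools. These are iterated outlier removal (Dunagan and Vempala, 2004), the regret inequality for gradient descent on squared loss (Cesa-Bianchi et al., 1996), and the method of mixtures (de la Peña et al., 2004). The order of our updates is motivated by debiasing methods for dependent regression (Deshpande et al., 2018; Jain et al., 2021). Our acceptance rule is in the spirit of the e-posterior of Grünwald (2023).

## 3 Method

We describe two filters. The first uses an ensemble of arbitrary networks. The second uses one linearized network and a covariance matrix.

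### 3.1 Ensemble Variance Filter

Let $m^1,\dots,m^M$ be models, and let $\ell^i_t$ be their log-likelihoods (2) along the trajectory being generated.

> **Ensemble variance filter.** Put
> $$w_t^i=\frac{e^{-\ell_t^i}}{\sum_je^{-\ell_t^j}},\qquad \bar m_t=\sum_iw^i_tm^i_t,\qquad v_t=\sum_iw_t^i\,|m^i_t-\bar m_t|^2.\tag{5}$$
> Run $dY_t=\bar m_t\,dt+dB_t$, and keep $Y_1$ with probability $\exp(-\int_0^1v_t\,dt)$.

The weights reverse Bayes' rule, favoring the members that find the trajectory least likely. The filter evaluates only the drifts.

### 3.2 Fisher–Laplace Filter

Now let $m_\theta=m_0+J\theta$ with $\theta\in\mathbb R^p$. The drift $m_0$ and the columns of $J_t(y)\in\mathbb R^{d\times p}$ are models, fixed before the $n$ samples are seen. For example, $m_0$ may be a network trained on other data and $J$ its parameter Jacobian. Given an estimate $\hat\theta$, define

$$H_t(y)=\int_0^tJ_s^\top J_s\,ds,\qquad S_t(y)=\int_0^tJ_s^\top(dy_s-m_{\hat\theta,s}\,ds).\tag{6}$$

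The filter takes a covariance $V\succ0$, a damping level $\lambda>0$, and a number $\rho\ge0$.

> **Fisher–Laplace filter.** Generate a trajectory from $m_{\hat\theta}$. Reject it if $\operatorname{tr}(VH_1)\ge\frac12$. Otherwise keep it with probability
> $$\exp\Big(-\tfrac12S_1^\top(V^{-1}-H_1)^{-1}S_1-\tfrac12n\lambda\rho^2\Big).\tag{7}$$

### 3.3 Fitting the Mean and the Covariance

Let $K=\mathbb E_PH_1$ be the population Gauss–Newton matrix. We need an upper bound $\kappa\ge\|K\|$, which matters only through its logarithm. Algorithm 1 makes one pass of preconditioned stochastic gradient descent on the score matching loss. Each trajectory is cut off when its leverage becomes large. The matrix $R$ records the bias left by initialization and damping.

> **Algorithm 1.**
>
> **Inputs:** $n$ training trajectories, damping $\lambda\in(0,\kappa]$, and an inflation factor $k\ge1$.
>
> **Precompute:** $L=1+\lceil\log_2(\kappa/\lambda)\rceil$, $\lambda_j=2^{L-j}\lambda$, and $s=\lfloor n/(5L)\rfloor$. Reserve $s+4s$ separate trajectories for each round.
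>
> **Initialize:** $\theta=0$, $R=I$, $\Sigma_0=0$, and $\tau_0\equiv1$.
>
> **For** $j=1,\dots,L$:
>
> 1. From $s$ trajectories, form $G_j=s\lambda_jI+\sum_{i=1}^sH_{\tau_{j-1}}(Y^i)$ and $\Sigma_j=\Sigma_{j-1}+G_j^{-1}$.
> 2. Let $\tau_j(y)$ be the first time that $\operatorname{tr}(\Sigma_jH_t(y))=\frac12$, or $1$ if there is none.
> 3. Draw $N_j$ uniformly from $\{0,\dots,4s-1\}$. For each of $N_j$ fresh trajectories $y$, update
> $$\theta\leftarrow\theta+\Sigma_j\Big(\int_0^{\tau_j}J^\top(dy-m_\theta\,dt)-\lambda_j\theta\Big),\qquad R\leftarrow R-\Sigma_j\big(H_{\tau_j}R+\lambda_j(R-I)\big).$$
>
> **Return** $\hat\theta=\theta$ and $V=k\big(\Sigma_L+RR^\top/(n\lambda)\big)$.

### 3.4 Relation to FLARE

Over a step of length $h$, a parameter covariance $V$ induces the epistemic covariance $h^2JVJ^\top$. This is the one-step projection of Gupta et al. (2026). The aleatoric variance of the step is $h$, so $\operatorname{tr}(VH_1)$ adds up the ratio of the two.

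FLARE adds up the same projections with different weights, in order to estimate the covariance of the final sample, and it must neglect correlations between steps to do so. No such approximation is needed here, because log-likelihoods are additive along a trajectory.

## 4 Theory

We first treat arbitrary networks, then linearized networks, and finally lower bounds. The proofs are in the appendices.

### 4.1 Optimality for Arbitrary Networks

**Lemma 1.** *The trajectory kept by the filter (5) has density $M/\sum_ie^{-\ell_1^i}$ with respect to $W$. This is the harmonic mean of the members' path densities.*

> **Theorem 1.** *Let $(m_\theta)$ be any measurable family of models, with endpoint densities $\mu_\theta$. Draw $\theta$ from any prior and the training data $\mathcal D$ from $\mu_\theta$. Apply the filter (5) to $M\ge2$ independent posterior draws. Let $q$ be its output density and $a=\mathbb E[\mathrm{rej}(q)\mid\mathcal D]$.*
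>
> *(a) The filter satisfies $\mathbb E[D_M(q\|\mu_\theta)\mid\mathcal D]\le4a$.*
>
> *(b) If the models are exact, every generator $g$ satisfies $\mathbb E[D_M(g\|\mu_\theta)\mid\mathcal D]\ge a/6$.*
>
> *(c) Suppose the family is also finite, and let $\mathcal R=\inf_g\max_\theta\mathbb E\,D_M(g\|\mu_\theta)$ be the minimax risk. For each $\eta>0$, there is a data-independent randomized choice of prior for which $\mathbb E[D_M(q\|\mu_\theta)+\mathrm{rej}(q)]\le30\mathcal R+\eta$ at every fixed $\theta$.*

By (a) and (b), no other uncertainty score, and no other way of generating, improves the loss by more than a factor 24. The constant does not depend on the dimension, the architecture, the sample size or the price $M$.

The size of the ensemble sets the price of a hallucination. By (4), events that are negligible under the data have expected probability at most about $4a/M$. The rejection rate $a$ is observable, and it determines the posterior expected loss up to constants.

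### 4.2 Guarantees for Linearized Networks

The next result needs no prior and no posterior sampling. Define the approximation error and the effective dimension by

$$\varepsilon_\lambda^2=\min_\theta\Big\{\mathbb E_P\int_0^1|m^\star-m_\theta|^2dt+\lambda|\theta|^2\Big\},\qquad d_\lambda=\operatorname{tr}\big(K(K+\lambda I)^{-1}\big)\le p.$$

> **Theorem 2.** *Let $n\ge20L$, and let $q$ be the output density of the filter (7) with $(\hat\theta,V)$ from Algorithm 1. Put $\alpha=\varepsilon_\lambda^2+kL^2d_\lambda/n+n\lambda\rho^2$.*
>
> *(a) For every data distribution, $\mathbb E\,\mathrm{rej}(q)\le C\alpha$ and $\mathbb E\,\mathrm{Hel}^2(q,\mu)\le C\alpha$.*
>
> *(b) If $m^\star=m_\theta$ for some $|\theta|\le\rho$, then for almost every $x$,*
> $$\mathbb E\big[(q(x)/\mu(x))^k\big]\le1.$$
>
> *(c) For every data distribution,*
> $$\mathbb E\,\sup_A\,\{q(A)-11\mu(A)\}\le C\big(\varepsilon_\lambda^2+e^{-\sqrt k}\big).$$

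**Well-specified models.** Part (b) has no additive error. For every fixed event $A$, however rare, it gives $\mathbb E\,q(A)\le\mu(A)$. It also gives $q(A)\le e\,\mu(A)$ with probability at least $1-e^{-k}$ over training.

Take $k=2$ and $\lambda=(n\rho)^{-2}$, enlarging $\kappa$ if necessary. Then $\alpha\le CL^2p/n$, and

$$\mathbb E\,D_\infty(q\|\mu)=\mathbb E\Big[\int\frac{q^2}{\mu}-2\int q+1\Big]\le2\,\mathbb E\,\mathrm{rej}(q)\le\frac{CL^2p}{n}.$$

This is optimal up to the factor $L^2$. The model $m_\theta=\theta$ generates $\mathcal N(\theta,I_p)$, and for $|\theta|\le1$ and $p\le n$ the minimax risk of this family has order $p/n$ even in the weaker loss $\mathrm{Hel}^2$.

**Arbitrary data.** The estimation error $d_\lambda/n$ is absent from part (c). Take $\rho=0$, and split the integral (3) according to whether $q\le22\mu$. Parts (a) and (c) then give

$$\mathbb E\,D_M(q\|\mu)\le C\Big(M\big(\varepsilon_\lambda^2+e^{-\sqrt k}\big)+\frac{kL^2d_\lambda}n\Big).$$

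The price $M$ multiplies the approximation error but not the estimation error. The columns of $J$ may also be restricted to a last layer or a subnetwork, in which case $\varepsilon_\lambda^2$ is the approximation error of that smaller model.

### 4.3 Lower Bounds

The filter is necessary for Theorem 2.

**Proposition 1.** *Let $1\le p\le n/2$ and $0<\delta<1/3$. There are Gaussian mixtures $\mu_\sigma$ on $\mathbb R^2$, indexed by $\sigma\in\{\pm1\}^p$, sets $A_\sigma$ with $\mu_\sigma(A_\sigma)\le\delta$, and a linear model with $p$ parameters, such that the following hold.*

1. *For every $\sigma$, we have $\|K\|\le2\log(1/\delta)$, and $\varepsilon_\lambda^2\le2\delta$ at $\lambda=\delta/p$.*
2. *For every randomized estimator $\hat\theta$, there is a $\sigma$ for which the unfiltered sampler $m_{\hat\theta}$ ends in $A_\sigma$ with probability at least $p/(16n)$.*

Randomized estimators include sampling from a posterior or from an ensemble. On the same instance, Theorem 2 with $k=\log^2(1/\delta)$ reduces the probability of $A_\sigma$ to $O(\delta)$.

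Our last result shows that the restriction to fixed features cannot simply be dropped. For a unit vector $\omega$, let $A_\omega=\{x:|\omega\cdot x|>z\}$, with $z$ chosen so that $\gamma(A_\omega)=\eta$. Let $\mu_\omega$ be $\gamma$ conditioned on the complement of $A_\omega$. This distribution is log-concave. Its drift (1) is a single neuron $\omega\,\psi(t,\omega\cdot y_t)$ with a known activation $\psi$.

> **Theorem 3.** *For each $\delta\in(0,1)$ there is a $c>0$ with the following property. Suppose $\eta\le\delta/2$, $n\eta\le cd$ and $\log(1/\eta)\le c\sqrt d$. If $\omega$ is uniform on the sphere, then every generator trained on $n$ samples from $\mu_\omega$ satisfies*
> $$\mathbb E\,q(A_\omega)\ge\eta\Big(\mathbb E\int\min(q,\mu_\omega)-\delta\Big).$$

The untrained sampler $\gamma$ hallucinates with probability $\eta$. Discarding its samples at random scales both that probability and the overlap $\int\min(q,\mu_\omega)$ by the same factor. Theorem 3 says that no combination of training and filtering does appreciably better.

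For large $d$, one may take $\eta=cd/n$ for all $n$ between $2cd/\delta$ and $e^{c\sqrt d}$. Hallucination at the parametric rate $d/n$ is then unavoidable, even for a generator that gives up most of the distribution. The zero drift has squared error $2\log\frac1{1-\eta}\asymp\eta$ here, so the term $\varepsilon_\lambda^2$ in Theorem 2(c) cannot be removed in general.

## 5 Conclusion and Limitations

Epistemic variance, measured against the sampling noise and accumulated along the trajectory, is an optimal filtering signal up to a constant. With fixed features, it removes the hallucinations caused by finite data at a nearly optimal cost. With learned features, it can fail, but under a correct prior it fails only when every other method does.

**Limitations.** Theorem 1 requires posterior draws and continuous-time simulation, and the prior in part (c) is not explicit. Theorem 2 requires features that are independent of the $n$ samples, and it uses $p\times p$ matrices. We do not know whether its factor $L^2$ is necessary. The guarantees apply to the filters (5) and (7). They do not cover FLARE's original weights or deterministic samplers, and we report no experiments.

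## A Proofs for Section 4.1

**Proof of Lemma 1.** Under $W$, Itô's formula gives $de^{-\ell^i}=e^{-\ell^i}(-m^i\cdot dy+|m^i|^2dt)$. For $N_t=M^{-1}\sum_ie^{-\ell^i_t}$, it follows that

$$\frac{dN}{N}=-\bar m\cdot dy+(|\bar m|^2+v)\,dt,\qquad \frac1{N_1}=\exp\Big(\int_0^1\bar m\cdot dy-\frac12\int_0^1|\bar m|^2dt\Big)\exp\Big(-\int_0^1v\,dt\Big).$$

The drift $\bar m$ has linear growth, so the first factor is the density of the simulated path. The second factor is the probability of keeping it. ∎

**Proof of Theorem 1(a).** Condition on $\mathcal D$ throughout. The ensemble members $\theta_1,\dots,\theta_M$ and the true parameter $\theta_{M+1}=\theta$ are then i.i.d. Let $Z_i>0$ be their path densities, and put

$$h_j=\frac{j}{\sum_{i\le j}1/Z_i},\qquad a_j=1-\mathbb E\int h_j\,dW.$$

We have $a_1=0$, and $a_M=a$ by Lemma 1.

Write $h=h_M$ and $Z=Z_{M+1}$. Since $h-h_{M+1}=h(h-Z)/(MZ+h)$,

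$$\frac{(h-Z)^2}{Z+h/M}=(M+1)(h-h_{M+1})+(Z-h).$$

The left side is convex and homogeneous of degree one in $(h,Z)$, so passing from paths to endpoints can only decrease its integral. Therefore

$$\mathbb E\,D_M(q\|\mu_\theta)\le(M+1)(a_{M+1}-a_M)+a_M.\tag{8}$$

Fix a path $y$ and let $\varphi(t)=\mathbb Ee^{-t/Z_1(y)}$. Then $\mathbb Eh_j(y)=\int_0^\infty\varphi(t/j)^jdt$. The function $\log\varphi$ is convex, so its perspective $j\log\varphi(t/j)$ is convex in $j$. Hence $\mathbb Eh_j(y)$ is convex in $j$, and $a_j$ is concave. This gives $a_{M+1}-a_M\le a_M/(M-1)$, so (8) is at most $2Ma/(M-1)\le4a$. ∎

**Proof of Theorem 1(b).** Write $\mu_i=\mu_{\theta_i}$ and $\bar\mu=M^{-1}\sum_{i\le M}\mu_i$. For exact models, $Z_i(y)=(\mu_i/\gamma)(y_1)$. Thus $q$ is the harmonic mean of $\mu_1,\dots,\mu_M$, and $a=\mathbb E\int(\bar\mu-q)$.

Given $\mathcal D$, the generator $g$ is independent of the parameters. By exchangeability,

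$$\mathbb E\,D_M(g\|\mu_\theta)=\mathbb E\int T,\qquad T=\frac1M\sum_{i=1}^M\frac{(g-\mu_i)^2}{\mu_i+g/M}.$$

It suffices to prove $\bar\mu-q\le6T$ pointwise.

If $\mu_i\ge g/(5M)$ for all $i$, then

$$6T\ge\frac1M\sum_i\frac{(g-\mu_i)^2}{\mu_i}=\frac{g^2}q-2g+\bar\mu\ge\bar\mu-q.$$

Otherwise some $\mu_i<g/(5M)\le g/10$, and that summand alone gives $T\ge(0.9)^2g/1.2=0.675\,g$. Next, apply $(x-x')^2/x\ge x-2x'$ with $x=\mu_i+g/M$ and $x'=g+g/M$, and average over $i$. This gives $T\ge\bar\mu-2.5\,g$. Together, the two bounds yield $\bar\mu\le5T$. ∎

**Proof of Theorem 1(c).** For a prior $\pi$, let $r(\pi)$ be the vector whose $\theta$-th entry is $\mathbb E[D_M(q\|\mu_\theta)+\mathrm{rej}(q)]$, with data drawn from $\mu_\theta$. Its entries are finite. Parts (a) and (b) give $\langle\pi,r(\pi)\rangle\le30\mathcal R$.

Suppose the convex hull of these vectors missed the open convex set $\{r:\max_\theta r_\theta<30\mathcal R+\eta\}$. A separating hyperplane would have a nonnegative normal, which we normalize to a prior $\pi$. Then $\langle\pi,r(\pi)\rangle\ge30\mathcal R+\eta$, a contradiction. A point of the convex hull inside that set specifies the required random choice of prior. ∎

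## B Proof of Theorem 2

Let $P_\theta$ be the path law of $m_\theta$. The symbols $\mathbb E_\theta$ and $\mathbb E_P$ integrate over one fresh path, with the outcome of training held fixed. The symbol $\mathbb E$ integrates over training. Let $\mathcal G$ be generated by the numbers $N_j$ and by all trajectories used in step 1 of Algorithm 1. All hitting times are capped at $1$.

### B.1 Change of Measure

**Lemma 2.** *Let $P_1$ be the path law of a model, and let $P_2$ be either $P$ or the path law of a model. Let $\tau$ be a stopping time, and let $\mathcal E$ be the integral over $[0,\tau]$ of the squared difference of the two drifts. On $\mathcal F_\tau$ we have $\mathrm{Hel}^2(P_1,P_2)\le\frac12\mathbb E_2\mathcal E$. Moreover, every $\mathcal F_\tau$-measurable $g$ with values in $[0,1]$ satisfies*

$$\mathbb E_1g\le2\,\mathbb E_2g+3\,\mathbb E_2\min(1,\mathcal E).$$

*Proof.* The first claim follows from $\mathrm{Hel}^2\le\mathrm{KL}$ and Girsanov's formula $\mathrm{KL}(P_2\|P_1)=\frac12\mathbb E_2\mathcal E$ on $\mathcal F_\tau$.

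For the second, let $\tau'$ be the earlier of $\tau$ and the time at which the integral reaches $1$. Put $g'=g$ on $\{\mathcal E<1\}$ and $g'=1$ elsewhere. Then $g'\ge g$, and $g'$ is $\mathcal F_{\tau'}$-measurable. The triangle inequality gives $\sqrt{\mathbb E_1g'}\le\sqrt{\mathbb E_2g'}+\mathrm{Hel}$, with the distance taken on $\mathcal F_{\tau'}$. Squaring yields

$$\mathbb E_1g\le2\mathbb E_2g+2P_2(\mathcal E\ge1)+\mathbb E_2\min(1,\mathcal E).\qquad∎$$

### B.2 Analysis of Algorithm 1

Put $K_j=\mathbb E_PH_{\tau_j}$. The matrices $\Sigma_j$ increase with $j$, so the times $\tau_j$ decrease and $K_j\preceq K$.

Since $n\ge20L$, we have $s\ge\max(4,n/(10L))$. Also $\lambda_j\|\Sigma_j\|\le\lambda_j\sum_{i\le j}(s\lambda_i)^{-1}\le2/s\le\frac12$. Hence on every path the matrix $F=H_{\tau_j}+\lambda_jI$ satisfies

$$\Sigma_j^{1/2}F\,\Sigma_j^{1/2}\preceq I.\tag{9}$$

**Lemma 3 (Leverage).** $\mathbb E\operatorname{tr}(\Sigma_LK_L)\le15L^2d_\lambda/n$.

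*Proof.* Fix $j$, take a fresh path from $P$, and put $H'=H_{\tau_{j-1}}$ and $x=\operatorname{tr}(G_j^{-1}H')$. Then

$$\operatorname{tr}(G_j^{-1}H_{\tau_L})\le\min(\tfrac12,x)\le\frac32\,\frac{x}{1+x}\le\frac32\operatorname{tr}\big((G_j+H')^{-1}H'\big).$$

Given the rule $\tau_{j-1}$, the matrix $H'$ and the $s$ summands of $G_j$ are i.i.d. Let $A$ be the sum of all $s+1$. By exchangeability, the last trace has expectation

$$\frac1{s+1}\,\mathbb E\operatorname{tr}\big(A(A+s\lambda_jI)^{-1}\big).$$

This trace is increasing and concave in $A$, and $\mathbb EA\preceq(s+1)K$. The expectation is therefore at most $d_\lambda/s$. Summing over $j$ proves the lemma. ∎

Fix any $\theta^\circ\in\mathbb R^p$ and put $u=m^\star-m_{\theta^\circ}$. Along a training trajectory,

$$dy-m_\theta\,dt=dB+u\,dt-J(\theta-\theta^\circ)\,dt.$$

Thus $\theta-\theta^\circ=\xi+b$, where the noise $\xi$ starts at $0$, the bias $b$ starts at $-\theta^\circ$, and one update in round $j$ is

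$$\xi^+=(I-\Sigma_jF)\xi+\Sigma_j\int_0^{\tau_j}J^\top dB,\qquad b^+=(I-\Sigma_jF)b+\Sigma_j\Big(\int_0^{\tau_j}J^\top u\,dt-\lambda_j\theta^\circ\Big).\tag{10}$$

**Lemma 4 (Noise).** *The final noise satisfies $\mathbb E[e^{\langle a,\xi\rangle}\mid\mathcal G]\le e^{a^\top\Sigma_La/2}$ for all $a\in\mathbb R^p$.*

*Proof.* Condition on $\mathcal G$. We show by induction that during round $j$ the bound holds with $\Sigma=\Sigma_j$. It holds initially, and it persists between rounds because $\Sigma_j$ increases.

Consider one update, and write $H=H_{\tau_j}$. By (9),

$$(I-\Sigma F)\Sigma(I-F\Sigma)\preceq\Sigma-\Sigma F\Sigma\preceq\Sigma-\Sigma H\Sigma.$$

The current $\xi$ is independent of the new trajectory $y$. Integrating over $\xi$ first gives

$$\mathbb E[e^{\langle a,\xi^+\rangle}\mid\mathcal G,y]\le e^{a^\top\Sigma a/2}\exp\Big(\int_0^{\tau_j}(J\Sigma a)\cdot dB-\frac12\int_0^{\tau_j}|J\Sigma a|^2dt\Big).$$

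The last factor is a stopped exponential local martingale, so its expectation is at most $1$. ∎

**Lemma 5 (Bias).** *For any vector $\theta^\circ$ and any progressively measurable $u$ with $\varepsilon^2=\mathbb E_P\int_0^1|u|^2dt<\infty$, the recursion (10) ends with*

$$\mathbb E|b|^2_{K_L}\le3(\varepsilon^2+\lambda|\theta^\circ|^2).$$

*Moreover, $\mathbb E\operatorname{tr}(R^\top K_LR)\le16\lambda d_\lambda$.*

*Proof.* For one update, define $\mathcal Ax=(Jx,\sqrt{\lambda_j}\,x)$ and $z=(u,-\sqrt{\lambda_j}\,\theta^\circ)$ in the Hilbert space $L^2([0,\tau_j];\mathbb R^d)\oplus\mathbb R^p$. Then $F=\mathcal A^*\mathcal A$ and $b^+=b-\Sigma_j\mathcal A^*(\mathcal Ab-z)$. By (9), $\|\mathcal A\Sigma_j\mathcal A^*\|\le1$, so

$$|b^+|^2_{\Sigma_j^{-1}}\le|b|^2_{\Sigma_j^{-1}}-2\langle\mathcal Ab,\mathcal Ab-z\rangle+\|\mathcal Ab-z\|^2=|b|^2_{\Sigma_j^{-1}}-\|\mathcal Ab\|^2+\|z\|^2.$$

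Let $b_j$ be the bias after round $j$, and put $\beta_j=\mathbb E|b_j|^2_{K_j+\lambda_jI}$. Extend round $j$ to all $4s$ of its reserved trajectories, and sum the inequality over these updates. Each iterate is independent of the next trajectory, and $b_j$ is a uniformly chosen iterate. Hence

$$\beta_j\le\frac1{4s}\,\mathbb E|b_{j-1}|^2_{\Sigma_j^{-1}}+\varepsilon^2+\lambda_j|\theta^\circ|^2.$$

We have $\Sigma_j^{-1}\preceq G_j$, and given the earlier rounds $G_j$ has mean $s(K_{j-1}+\lambda_jI)$. The first term is thus at most $\beta_{j-1}/4$. Since $\|K\|\le\lambda_1$, we also have $\beta_0\le\frac32\,2^L\lambda|\theta^\circ|^2$. Iterating gives $\beta_L\le\frac43\varepsilon^2+3\lambda|\theta^\circ|^2$, which proves the first claim.

For the second claim, fix $x\in\mathbb R^p$ and compare (10) with the update of $R$.

- The choice $(\theta^\circ,u)=(x,0)$ yields $b=-Rx$, so $\mathbb E|Rx|^2_{K_L}\le3\lambda|x|^2$.
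- The choice $(\theta^\circ,u)=(0,Jx)$ yields $b=x-Rx$, so $\mathbb E|Rx|^2_{K_L}\le8|x|_K^2$.

Sum the smaller bound over an orthonormal eigenbasis of $K$, using $\min(\lambda,t)\le2\lambda t/(t+\lambda)$. ∎

### B.3 Proof of Part (a)

Let $\theta^\circ$ attain $\varepsilon_\lambda^2$. Lemma 4 implies $\mathbb E[\xi\xi^\top\mid\mathcal G]\preceq\Sigma_L$. Since $m^\star-m_{\hat\theta}=u-J\xi-Jb$, Lemmas 3 and 5 give

$$\mathbb E\operatorname{tr}(VK_L)\le\frac{31kL^2d_\lambda}{n},\qquad \mathbb E\,\mathbb E_P\int_0^{\tau_L}|m^\star-m_{\hat\theta}|^2dt\le C\alpha.\tag{11}$$

Let $\tau$ be the first time that $\operatorname{tr}(VH_t)=\frac12$. Then $\tau\le\tau_L$, because $V\succeq\Sigma_L$. Put $g=\operatorname{tr}(VH_\tau)$ and $E=\{\operatorname{tr}(VH_1)<\frac12\}$.

Off $E$ we have $g=\frac12$. On $E$ we have $\tau=1$ and $(V^{-1}-H_1)^{-1}\preceq2V$. Using $1-e^{-x}\le x$ and Itô's isometry under $P_{\hat\theta}$,

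$$\mathrm{rej}(q)\le2\,\mathbb E_{\hat\theta}g+\mathbb E_{\hat\theta}|S_\tau|_V^2+\tfrac12n\lambda\rho^2=3\,\mathbb E_{\hat\theta}g+\tfrac12n\lambda\rho^2.$$

Since $\mathbb E_Pg\le\operatorname{tr}(VK_L)$, Lemma 2 and (11) give $\mathbb E\,\mathrm{rej}(q)\le C\alpha$.

Let $Q$ be the sub-probability law of the kept path, and compare consecutive measures in the list $Q,\ 1_EP_{\hat\theta},\ 1_EP,\ P$.

- The first squared Hellinger distance is at most $\mathrm{rej}(q)$, because $Q\le1_EP_{\hat\theta}$.
- The second is at most $\mathrm{Hel}^2(P_{\hat\theta},P)$ on $\mathcal F_\tau$, because $E\in\mathcal F_\tau$ and $\tau=1$ on $E$.
- The third is $P(E^c)\le2\mathbb E_Pg$.

Each has expectation at most $C\alpha$, by Lemma 2 and (11). The triangle inequality and passage to endpoints finish the proof. ∎

### B.4 Proof of Part (b)

Now let $\theta^\circ$ be the true parameter. Then $P=P_{\theta^\circ}$, $u=0$, and $\hat\theta-\theta^\circ=\xi-R\theta^\circ$.

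Fix a path $y$, and let $\ell(\theta)$ be its log-likelihood (2) at time $1$. This is a concave quadratic:

$$\ell(\hat\theta+x)=\ell(\hat\theta)+\langle x,S_1\rangle-\tfrac12|x|^2_{H_1}.$$

On $E$ we have $V^{-1}\succ H_1$. Completing the square in (7) shows that on $E$,

$$\log\frac{dQ}{dW}(y)=\min_x\Big\{\ell(\hat\theta+x)+\tfrac12|x|^2_{V^{-1}}\Big\}-\tfrac12n\lambda\rho^2.$$

Off $E$ the density is zero.

Put $a=\nabla\ell(\theta^\circ)$. This vector depends on $y$ but not on the training data. Choose $x=-Va$, and bound $\ell$ by its tangent at $\theta^\circ$. This gives

$$\frac{dQ}{dP}(y)\le\exp\Big(\langle a,\hat\theta-\theta^\circ\rangle-\tfrac12a^\top Va-\tfrac12n\lambda\rho^2\Big).$$

The $k$-th power of the right side equals

$$\exp\Big(k\langle a,\xi\rangle-\frac{k^2}2a^\top\Sigma_La\Big)\cdot\exp\Big(-k\langle R^\top a,\theta^\circ\rangle-\frac{k^2|R^\top a|^2}{2n\lambda}-\frac{kn\lambda\rho^2}2\Big).$$

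The second exponent is at most $\frac12n\lambda(|\theta^\circ|^2-k\rho^2)\le0$. The first factor has expectation at most $1$ by Lemma 4. Thus $\mathbb E[(dQ/dP)(y)^k]\le1$ for almost every $y$.

Finally, $q(x)/\mu(x)=\mathbb E_P[dQ/dP\mid Y_1=x]$, so the claim follows from Jensen's inequality. ∎

### B.5 Proof of Part (c)

Let $\theta^\circ$ again attain $\varepsilon_\lambda^2$, and put $\tilde\theta=\theta^\circ+\xi$. We change measure from $P_{\hat\theta}$ to $P_{\tilde\theta}$, then to $P_{\theta^\circ}$, and then to $P$.

Let $\tau'$ be the first time that $k\operatorname{tr}(\Sigma_LH_t)=\frac12$. This rule is $\mathcal G$-measurable, and $\tau'\le\tau_L$. The supremum in (c) is attained at $A=\{q>11\mu\}$. Define the $\mathcal F_{\tau'}$-measurable functions

$$g=1\{y_1\in A,\ k\operatorname{tr}(\Sigma_LH_1)<\tfrac12\},\qquad f=\min(1,|b|^2_{H_{\tau'}}).$$

Since $V\succeq k\Sigma_L$, every kept path that ends in $A$ has $g=1$. By Lemma 2,

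$$q(A)\le\mathbb E_{\hat\theta}g\le\mathbb E_{\tilde\theta}(2g+3f).\tag{12}$$

Put $S^\circ=\int_0^{\tau'}J^\top(dy-m_{\theta^\circ}dt)$, $U=\Sigma_L^{1/2}S^\circ$, and $\Gamma=\Sigma_L^{1/2}H_{\tau'}\Sigma_L^{1/2}$. Then $\operatorname{tr}\Gamma\le1/(2k)$, and $\mathbb E_{\theta^\circ}e^{\langle x,U\rangle-x^\top\Gamma x/2}\le1$ for every $x$. Averaging over $x\sim\mathcal N(0,2kI)$ gives

$$1\ge\mathbb E_{\theta^\circ}\Big[\det(I+2k\Gamma)^{-1/2}\exp\Big(\tfrac12U^\top\big(\tfrac1{2k}I+\Gamma\big)^{-1}U\Big)\Big]\ge e^{-1/2}\,\mathbb E_{\theta^\circ}e^{k|U|^2/2}.$$

The log-likelihood ratio $\Lambda$ of $P_{\tilde\theta}$ to $P_{\theta^\circ}$ on $\mathcal F_{\tau'}$ is at most $\langle\xi,S^\circ\rangle$. For a fixed path, $S^\circ$ is $\mathcal G$-measurable. Lemma 4 therefore gives

$$\mathbb E\,\mathbb E_{\theta^\circ}e^{\sqrt k\Lambda}\le\mathbb E\,\mathbb E_{\theta^\circ}e^{k|U|^2/2}\le\sqrt e.$$

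We have $e^\Lambda\le e+e^{1-\sqrt k}e^{\sqrt k\Lambda}$ and $2g+3f\le5$. Inserting these bounds in (12),

$$\mathbb E\,q(A)\le e\,\mathbb E\,\mathbb E_{\theta^\circ}(2g+3f)+5e^{3/2-\sqrt k}.$$

A last application of Lemma 2 gives

$$\mathbb E_{\theta^\circ}g\le2\mu(A)+3\varepsilon_\lambda^2,\qquad \mathbb E_{\theta^\circ}f\le2|b|^2_{K_L}+3\varepsilon_\lambda^2.$$

By Lemma 5, $\mathbb E\,q(A)\le4e\,\mathbb E\mu(A)+C(\varepsilon_\lambda^2+e^{-\sqrt k})$. Since $4e<11$, the claim follows. ∎

## C Proofs for Section 4.3

**Proof of Proposition 1.** Let the label $I$ equal each of $1,\dots,p$ with probability $1/n$, and let it equal $0$ otherwise. Put $\sigma_0=0$ and $\Delta^2=2\log(1/\delta)$, and let $D$ be large. Define $\mu_\sigma$ as the law of $(ID,\Delta\sigma_I)+\mathcal N(0,I_2)$. Given $I$, the training trajectory is a Brownian motion with constant drift $(ID,\Delta\sigma_I)$.

Let $\pi_j(t)$ be the conditional probability of $I=j$ given the first coordinate of the path up to time $t$. It does not depend on $\sigma$. Define

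$$m_\theta=\Big(D\sum_{j=1}^pj\pi_j,\ \ \Delta\sum_{j=1}^p\theta_j\pi_j\Big),\qquad A_\sigma=\bigcup_{j=1}^p\{x:\ |x_1-jD|<D/2,\ \sigma_jx_2\le0\}.$$

Then $\|K\|\le\Delta^2$. Gaussian tail bounds give $\mu_\sigma(A_\sigma)\le\delta$ for large $D$.

By the innovations representation, the first coordinate has the same law under $P$ and under every $P_\theta$. Conditioning on that coordinate and using convexity of relative entropy,

$$\mathbb E_P\int_0^1|m^\star-m_\sigma|^2dt=2\,\mathrm{KL}(P\|P_\sigma)\le\Delta^2\,\mathbb E\int_0^1\Big(\sigma_I-\sum_j\sigma_j\pi_j(t)\Big)^2dt.$$

For each $t>0$, $\pi_I(t)\to1$ in probability as $D\to\infty$. The right side is therefore at most $\delta$ for large $D$. Since $\lambda|\sigma|^2=\delta$, this proves the first claim.

For the second claim, draw $\sigma$ uniformly. A label $j\ge1$ is absent from the training data with probability $(1-1/n)^n\ge1/4$. Given that it is absent, $\sigma_j$ is independent of the generated point $x$. Whatever the value of $\hat\theta$, we have $|x_1-jD|<D/2$ with probability at least $1/(2n)$. In that case $\sigma_jx_2\le0$ with probability at least $1/2$. Summing over $j$ gives $p/(16n)$ on average over $\sigma$, and hence for some $\sigma$. ∎

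**Proof of Theorem 3.** We use the second-moment method, as in lower bounds for detecting truncation (De et al., 2023), but with one hallucinated point appended to the data.

Draw $\omega$ uniformly, then $\mathcal D\sim\mu_\omega^{\otimes n}$ and $x\sim\gamma(\cdot\mid A_\omega)$. Let $\nu$ be the law of $(\mathcal D,x)$, and put $\nu_0=\gamma^{\otimes(n+1)}$. For independent uniform $\omega,\omega'$, write $r=\omega\cdot\omega'$ and $\beta=\gamma(A_\omega\cap A_{\omega'})$. Expanding the squared likelihood ratio gives

$$1+\chi^2(\nu\|\nu_0)=\mathbb E\Big[\frac{\beta}{\eta^2}\Big(1+\frac{\beta-\eta^2}{(1-\eta)^2}\Big)^n\Big].$$

The indicator of $\{|t|>z\}$ is even, so its Hermite expansion has only even degrees. Hence $0\le\beta-\eta^2\le r^2\eta(1-\eta)$.

Gaussian hypercontractivity states that $\mathbb E[f(G)f(G')]\le\|f\|^2_{1+|r|}$ for $f\ge0$ and standard Gaussians $G,G'$ with correlation $r$. It gives $\beta\le\eta^{2/(1+|r|)}\le\eta^{2-2|r|}$. For $c<1/6$, we obtain

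$$1+\chi^2(\nu\|\nu_0)\le\mathbb E\,e^{2|r|\log(1/\eta)+2n\eta r^2}\le e^c\,\mathbb E\,e^{3cdr^2}\le\frac{e^c}{\sqrt{1-6c}}.$$

The middle step uses $2\sqrt d\,|r|\le1+dr^2$. The last step holds because the even moments of $\sqrt d\,r$ are at most those of a standard Gaussian.

Choose $c$ so small that $\mathrm{TV}(\nu,\nu_0)\le\delta/4$. The marginal $\nu_{\mathcal D}$ is then within $\delta/4$ of $\gamma^{\otimes n}$, so $\mathrm{TV}(\nu,\nu_{\mathcal D}\otimes\gamma)\le\delta/2$.

Let $f(\mathcal D,x)\in[0,1]$ be the average of $\min(q(x)/\gamma(x),1)$ over the internal randomness of the generator. Then

$$\mathbb E\,q(A_\omega)\ge\eta\int f\,d\nu\ge\eta\Big(\mathbb E\int\min(q,\gamma)-\frac\delta2\Big)\ge\eta\Big(\mathbb E\int\min(q,\mu_\omega)-\delta\Big),$$

where the last step uses $\mathrm{TV}(\gamma,\mu_\omega)=\eta\le\delta/2$. ∎
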